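\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,float}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}

\title{\bf Unmixing Samples by Means of Weak Overlap:\\
Minimax Causal Inference with Unknown Mixing Proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixing treated and control units yields a sample whose propensity scores stay away from zero and one. Such samples also arise whenever treatment is recorded with error, and the mixing proportions are then unknown. We determine how accurately the average treatment effect on the treated can be estimated from a mixed sample alone. For bounded outcomes, and a score that ranks the units by propensity up to a given error, we obtain the minimax risk up to constants for every overlap profile, mixing level and sample size. Three conclusions follow. First, the overlap created by mixing never improves the rate. Second, when the proportions are unknown, more overlap can make estimation harder. If the propensity score falls within $t$ of each endpoint with probability of order $t^\gamma$, the rate under an exact ranking is $N^{-\min(\gamma,1)/(2+\gamma)}$, with an extra logarithm at $\gamma=1$. No overlap profile allows a rate better than $N^{-1/3}$. Third, when $\gamma<1$, not knowing the proportions costs nothing in rate. The bounds are attained by a new signed matching estimator that needs no validation data, instrument or outcome model. Adapting to an unknown profile costs exactly a factor of order $\sqrt{\log\log N}$, and for binary outcomes the proportions may depend on the outcome.
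\end{abstract}

\section{Introduction}

Causal inference from observational data rests on unconfoundedness and overlap (Rosenbaum and Rubin, 1983). When propensity scores approach zero or one, treatment effects may no longer be estimable at the parametric rate (Khan and Tamer, 2010), and weighting estimators need special care (Ma and Wang, 2020; Dorn, 2025). The best-known remedies move to a population with better overlap (Crump et al., 2009; Li et al., 2018). Throughout this literature, more overlap is better.

Jang, Kim and Lee (2024) proposed to create overlap by \emph{mixing} the treated and control distributions. They showed that mixing shrinks the propensity score, and that the original estimand is identified from the mixed distribution once the mixing proportions are given. They argued that the mixed sample is therefore more favorable for estimation, and left a theory of the gain and an extension to matching for future work. Their observation has a troubling converse. Since mixing conceals weak overlap, a dataset that looks well overlapped may be the mixed version of one that is not. Unfilled prescriptions and misreported program participation mix the two groups before the analyst sees them, in proportions that nobody knows. This raises a common question for deliberate and accidental mixing: how does the overlap of the original population govern what a mixed sample can reveal?

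Existing approaches to a misrecorded treatment use validation data (Braun et al., 2017), instruments (Mahajan, 2006; Lewbel, 2007) or restrictions on the regression error (Chen et al., 2008). Otherwise they report bounds (Imai and Yamamoto, 2010; Battistin and Sianesi, 2011). Recent work treats the one-sided case of positive and unlabeled treatments (Kato et al., 2025; see also arXiv:2612.06966). Separately, it is known that label error rates are identified if the class probability approaches zero and one (Scott et al., 2013; Menon et al., 2015). Jochmans et al.\ (2017) develop inference for mixtures under such tail restrictions, and Reeve and Kab\'an (2019) find minimax classification rates, including a threshold beyond which unknown error rates become costly. We borrow this identification argument. What is particular to causal inference is that the units that reveal the error rates are exactly the units whose counterfactuals are hardest to learn. To our knowledge, the outcome of this conflict has not been determined.

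In this article, we determine it for the average treatment effect on the treated (ATT). First, we find the minimax risk when the proportions are known (Theorem~\ref{thm:known}). It shows that no mixing strategy improves the order of the worst-case error. Second, and this is our main result, we find the minimax risk when the proportions are unknown (Theorem~\ref{thm:unknown}). It is not monotone in the overlap. Among polynomial tails it is smallest when the propensity score is uniform near its endpoints, and it is never of smaller order than $N^{-1/3}$. Third, we attain both bounds by extending matching to mixed samples. The resulting estimator adapts to the unknown overlap at the smallest possible price (Theorem~\ref{thm:adapt}) and extends to outcome-dependent errors such as recall bias (Theorem~\ref{thm:diff}).

Section 2 sets up the problem and explains the two roles of weak overlap. Section 3 states the results and describes the estimator. Section 4 works out two examples, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

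\section{Preliminaries}

\subsection{Notation and Problem Setup}

Let $X\in\mathbb R^d$ be the covariates, $Z\in\{0,1\}$ the treatment, and $Y(0),Y(1)\in[-1,1]$ the potential outcomes, with $Y=Y(Z)$. Write $e(x)=P(Z=1\mid X=x)$, $q=1-e$, $\pi=P(Z=1)$ and $\mu_z(x)=E[Y(z)\mid X=x]$. We assume strong ignorability: $(Y(0),Y(1))$ is independent of $Z$ given $X$, and $0<e(X)<1$ almost surely. The target is
\begin{equation}\label{eq:att}
\tau=E[Y(1)-Y(0)\mid Z=1]=\frac{E[Y]-E[Y(0)]}{\pi}.
\end{equation}

We observe $N=2n\ge16$ independent copies of $(X,Z^*,Y)$, where the mixed label $Z^*$ satisfies
\[
P(Z^*=0\mid Z=1,X,Y)=a,\qquad P(Z^*=1\mid Z=0,X,Y)=b .
\]
We assume $a,b\le1/4$, so that $\kappa=1-a-b\ge1/2$. Given $Z^*=z$, the law of $(X,Y)$ is a mixture of its treated and control laws. The weight on the treated law is $\theta_1=(1-a)\pi/\pi^*$ or $\theta_0=a\pi/(1-\pi^*)$, where $\pi^*=P(Z^*=1)$. This is the mixed distribution of Jang et al.\ (2024) with constant proportions, and their main choice $\theta_0=0$ corresponds to $a=0$.

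Let $q^*(x)=P(Z^*=0\mid X=x)$ and $e^*=1-q^*$. Since $E[1-Z^*-a\mid X,Y,Z]=\kappa(1-Z)$,
\begin{equation}\label{eq:unmix}
q^*=a+\kappa q,\qquad e^*=b+\kappa e,\qquad
E[(1-Z^*-a)Y\mid X]=\{q^*(X)-a\}\,\mu_0(X).
\end{equation}
Hence $\tau$ is identified when $a$ and $b$ are known.

\subsection{Two Roles of Weak Overlap}

Weak overlap makes mixing dangerous. By \eqref{eq:unmix}, the units labeled as controls have regression function
\[
E[Y\mid X,Z^*=0]=\mu_0(X)+\frac{a\,e(X)}{a+\kappa q(X)}\{\mu_1(X)-\mu_0(X)\}.
\]
Where $q$ is well below $a$, most apparent controls were in fact treated, and these are the units that receive the largest weights. If $P(q(X)\le t)$ is of order $t^\gamma$ with $\gamma<1$, ignoring the mixing can cause a bias of order $a^\gamma$, far larger than $a$.

Weak overlap also makes mixing visible. A unit with $q$ near zero was almost certainly treated, so its label reveals whether an error occurred. If $e(X)$ comes arbitrarily close to both endpoints, then $a$ and $b$ are the essential infima of $q^*$ and $e^*$. The tails of the propensity score thus act as a validation sample. The first role calls for thin tails and the second for thick ones.

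\section{Sample Unmixing Methods}

\subsection{Overlap Profiles and Rankings}

Let $G_0$ and $G_1$ be the quantile functions of $q(X)$ and $e(X)$. Fix a constant $L\ge4$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $L$.

\begin{definition}[Overlap Profile]
A profile is a continuous nondecreasing function $Q$ on $[0,1]$ with $Q(0)=0$, $Q(1/2)=1/2$, $Q(1)=1$ and $0<Q<1$ on $(0,1)$. Put $Q_0=Q$ and $Q_1(u)=1-Q(1-u)$, and set both equal to $1$ for $u>1$. A population follows the profile $Q$ if
\begin{equation}\label{eq:profile}
L^{-1}Q_z(u/L)\le G_z(u)\le L\,Q_z(Lu),\qquad 0<u<1,\quad z=0,1 .
\end{equation}
\end{definition}

The left inequality limits how weak the overlap is. The right inequality says that it is indeed weak, and is the assumption that identifies $a$ and $b$.

We place no model on the outcomes, so some information on the propensity score is indispensable (Robins and Ritov, 1997). We ask only for a score $S$ that roughly orders the units, with small values for those most likely to be treated. We regard $S$ as the first coordinate of $X$, assume $d\ge2$, and assume that $S$ has a continuous distribution. Its percentile $U$ is then uniform on $(0,1)$. The distribution of $S$ need not be known. Let $H^2(s,t)=(\sqrt s-\sqrt t)^2+(\sqrt{1-s}-\sqrt{1-t})^2$.

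\begin{definition}[Ranking Error]
The ranking error of $S$ is $\eps(P)=\{E\,H^2(q^*(X),\,a+\kappa G_0(U))\}^{1/2}$.
\end{definition}

\begin{lemma}[Rankings from Any Classifier]\label{lem:rank}
For every nondecreasing function $g$ with values in $[0,1]$, we have $\eps(P)\le2\{E\,H^2(q^*(X),g(S))\}^{1/2}$.
\end{lemma}

Thus $\eps(P)=0$ if $q$ is any nondecreasing function of $S$. If $S$ comes from a classifier trained on the \emph{mixed} labels of an independent sample, then $\eps(P)$ is at most twice the Hellinger error of that classifier. Treating such an error as given follows the structure-agnostic approach of Balakrishnan et al.\ (2023).

\begin{definition}[Model and Risk]
Given a profile $Q$, bounds $\bar a,\bar b\in[0,1/4]$ and $\eps\in[0,1/2]$, let $\cP$ consist of all laws as in Section 2.1 that follow $Q$ and have $\pi\ge1/8$, $a\le\bar a$, $b\le\bar b$ and $\eps(P)\le\eps$. Let $\cP_{\rm known}$ be the subclass with $a=\bar a$ and $b=\bar b$. The minimax risk of a class is
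\[
\cR(\cP)=\inf\Big\{r:\ \text{some estimator has }\sup_{P\in\cP}P(|\hat\tau-\tau|>r)\le0.1\Big\}.
\]
\end{definition}

This is the half-length of the shortest fixed-length $90\%$ confidence interval. Randomized estimators are allowed. Taking $\bar a=\bar b=1/4$ means that nothing further is known about the mixing.

\subsection{ATT Estimation from the Mixed Distribution}

Put $\eta^2=\eps^2+1/N$ and $V(u)=\{Q(u)+\bar a\}/Q(u)^2$. Let $K\in(0,1)$ be the unique solution of
\begin{equation}\label{eq:K}
K^2=\eta^2\int_K^1V(u)\,du .
\end{equation}
It balances the bias from discarding the most extreme fraction $K$ of the population against the error of weighting the rest.

\begin{theorem}[Known Mixing Proportions]\label{thm:known}
$\cR(\cP_{\rm known})\asymp K$.
\end{theorem}

The rate does not depend on $\bar b$, so moving controls into the treated group is harmless. It increases with $\bar a$: moving treated units into the control group replaces $1/q$ in the variance by $1/q+a/q^2$, although it bounds the observed weights. A mixing strategy applied to correctly labeled data is a randomized estimator, so Theorem~\ref{thm:known} with $\bar a=\bar b=0$ bounds what any such strategy can achieve. This leaves room for gains in constants or under particular outcome models, such as those in the simulations of Jang et al.\ (2024).

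For unknown proportions, define
\begin{gather}
\Delta_0=\min_{0<p\le1}\Big\{Q_0(p)+\eta\sqrt{\frac{\bar a}{p}}+\frac{\eta^2}{p}\Big\},\qquad
\Delta_1=\min_{0<p\le1}\Big\{Q_1(p)+\eta\sqrt{\frac{\bar b}{p}}+\frac{\eta^2}{p}\Big\},\label{eq:Delta}\\
\Lambda(t)=\int_0^1\min\Big\{1,\frac{t}{Q(u)}\Big\}\,du .\notag
\end{gather}
Here $\Delta_0$ and $\Delta_1$ are the accuracies with which the two tails reveal $a$ and $b$, and $\Lambda(t)$ is the damage done by an error of size $t$ in $a$. Weaker overlap decreases $\Delta_0$ and increases $\Lambda$.

\begin{theorem}[Unknown Mixing Proportions]\label{thm:unknown}
For every $Q$, $\bar a$, $\bar b$, $\eps$ and $N$,
\[
\cR(\cP)\asymp K+\Lambda(\Delta_0\wedge\bar a)+(\Delta_1\wedge\bar b).
\]
\end{theorem}

\begin{corollary}[Cube-Root Barrier]\label{cor:cube}
For every profile, including profiles that change with $N$,
\[
\cR(\cP)\gtrsim\min\{\bar a,\,(\bar a\eta^2)^{1/3}\}.
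\]
In particular, $\cR(\cP)\gtrsim N^{-1/3}$ when $\bar a=1/4$.
\end{corollary}

The reason is simple. Suppose that a fraction $p$ of the population is almost surely treated. These units reveal $a$ to within $(Np)^{-1/2}$, but their counterfactuals are lost, which costs $p$. The two errors cannot both be smaller than $N^{-1/3}$.

\subsection{The Signed Matching Method}

Split the sample into two halves of size $n$, and index each half by increasing $S$. The first half supplies estimates $\hat a,\hat b\in[0,1/4]$ and conservative guesses $0\le\ell_1\le\dots\le\ell_n$ of $q^*-\hat a$ for the units of the second half. On the second half, set
\[
D_i=1-Z_i^*-\hat a,\qquad \alpha_i=\frac{\ell_i}{A(\ell_i+\hat a)},\qquad A=6+100n\eps^2,
\]
with $\alpha_i=0$ if $\ell_i=0$. Starting from $M_n=1$, compute for $i=n,\dots,1$
\begin{equation}\label{eq:rec}
w_i=\alpha_iD_iM_i,\qquad M_{i-1}=M_i-w_i+1 .
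\end{equation}
The sum $\sum_iw_iY_i$ estimates $\sum_i\mu_0(X_i)$, and the weights do not use the outcomes.

To read \eqref{eq:rec}, regard $M_i$ as the mass of units waiting for a match. If $\hat a=0$ and $\alpha_i=1$, each control absorbs the whole queue. Every treated unit is then matched, with replacement, to the nearest control of higher propensity, a one-sided form of the estimator studied by Abadie and Imbens (2006). Under mixing, some apparent controls are treated units. Their contribution is canceled on average by giving negative weights to the units labeled as treated, which is the usual correction for label noise (Natarajan et al., 2013). Only a fraction $\alpha_i$ of the queue is served at each step, which keeps the signed recursion stable. The recursion is linear in each label, so it avoids the bias of dividing by an estimate of $q^*-a$.

\begin{lemma}[Accuracy of Signed Matching]\label{lem:match}
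Condition on the first half and on the covariates of the second. Write $c_i=q^*(X_i)$, $c_i^\circ=a+\kappa G_0(U_i)$ and $v_i=(\ell_i+\hat a)/\ell_i^2$. Suppose that $\sum_iH^2(c_i,c_i^\circ)\le A$ and that $0<\ell_i\le c_i^\circ-\hat a$ for all $i\ge k$. Then, with a universal constant $C$,
\[
\Big\|\sum_{i\ge k}\{w_iY_i-\mu_0(X_i)\}\Big\|_2
\le C\Big\{Av_k+\Big(A\sum_{i\ge k}v_i\Big)^{1/2}+|\hat a-a|\sum_{i\ge k}\frac1{\ell_i}\Big\}.
\]
\end{lemma}

The cutoff $k$ need not be chosen, because it is enough to cap the contribution of each dyadic band of ranks. Let $[x]_t$ denote the projection of $x$ onto $[-t,t]$, and let bars denote means over the second half. Our estimator is
\begin{equation}\label{eq:est}
\hat\mu=\frac1n\sum_{j\ge0}\Big[\sum_{2^j\le i<2^{j+1}}w_iY_i\Big]_{2^{j+2}},\qquad
\hat\pi=\frac{\bar Z^*-\hat b}{1-\hat a-\hat b},\qquad
\hat\tau=\Big[\frac{\bar Y-\hat\mu}{\max(\hat\pi,1/8)}\Big]_2 .
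\end{equation}

\subsection{The Adaptive Unmixing Algorithm}

It remains to supply $\hat a$, $\hat b$ and $\ell_i$. In any group defined by covariates, the expected share of control labels is at least $a$. We therefore take the smallest of several upper confidence bounds, as is done in mixture proportion estimation (Blanchard et al., 2010; Garg et al., 2021). The corresponding lower bounds give $\ell_i$.

\begin{algorithm}[H]
\caption{Unmixing Algorithm}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} the two sorted halves, with scores $S'_i$ and $S_i$; $\eps$; levels $\lambda_m>0$ with $\sum_m\lambda_m\le1$
\For{$m=1,2,4,\dots$ with $m\le n$}
\State $B_m\gets$ share of labels $Z^*=0$ among units $1,\dots,m$ of the first half
\State $\omega_m\gets\{\sqrt{\log(200/\lambda_m)}+10\eps\sqrt n\}/\sqrt m$ \quad and \quad $B_m^\pm\gets(\sqrt{B_m}\pm\omega_m)_+^2$
\EndFor
\State $\hat a\gets\min(1/4,\ \min_mB_m^+)$
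\State $\hat b\gets$ the same statistic with the order reversed and the two labels exchanged
\State $\ell_i\gets\max\{(B_m^--\hat a)_+:\ S'_m\le S_i\}$, or $0$ if there is no such $m$
\State \Return $\hat\tau$ from \eqref{eq:rec} and \eqref{eq:est}
\end{algorithmic}
\end{algorithm}

With levels concentrated near the best value of $m$, the algorithm yields the upper bound in Theorem~\ref{thm:unknown}. With equal levels, its only input besides the data is $\eps$.

\begin{theorem}[Adaptation to the Overlap]\label{thm:adapt}
Let $\hat\tau$ be the output of Algorithm~\ref{alg} with $\lambda_m=1/(1+\log_2n)$.
\begin{enumerate}
\item[(a)] For all $Q$, $\bar a$, $\bar b$ and $P\in\cP$, with probability at least $0.9$,
\[
|\hat\tau-\tau|\lesssim K+\Lambda(\Delta_0)+\Delta_1,
\]
where the right side is evaluated at $\eta^2=\eps^2+(\log\log N)/N$.
\item[(b)] Let $\bar a=\bar b=1/4$ and $\eps=0$. For every $Q$ and $P\in\cP$, we have $|\hat\tau-\tau|\le C\sqrt{\log\log N}\,\cR(\cP)$ with probability at least $0.9$. For some $c>0$ and all large $N$, no estimator has this property with $c$ in place of $C$.
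\end{enumerate}
\end{theorem}

Finally, the tails reveal the error rates within each outcome group. The mixing may therefore depend on the outcome, as it does when ill subjects recall an exposure more often than healthy ones.

\begin{theorem}[Outcome-Dependent Mixing]\label{thm:diff}
Let $\bar a=\bar b=1/4$ and suppose that $q$ is a nondecreasing function of $S$. Modify $\cP$ by requiring $Y(z)\in\{-1,1\}$ and $|\mu_z|\le1/2$, and by allowing unknown rates $a(Y),b(Y)\le1/4$ that depend on the outcome. The minimax risk is still of the order given by Theorem~\ref{thm:unknown} with $\eps=0$.
\end{theorem}

\section{Illustrations}

Constants in this section may depend on the profile.

\subsection{Application to Polynomial Tails}

Let $Q_0(u)=Q_1(u)=(2u)^{1/\gamma}/2$ on $[0,1/2]$. The propensity score then lies within $t$ of each endpoint with probability of order $t^\gamma$, and a larger $\gamma$ means better overlap. Take $\eps=0$. For $\bar a=\bar b=1/4$ we have $V(u)\asymp u^{-2/\gamma}$ and $\Delta_0=\Delta_1\asymp N^{-1/(2+\gamma)}$. Moreover, $\Lambda(t)$ is of order $t^\gamma$, $t\log(1/t)$ or $t$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. Without mixing, $V(u)\asymp u^{-1/\gamma}$. Substitution gives Table~\ref{tab}. For a general ranking error, replace $N$ by $\eta^{-2}$.

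\begin{table}[H]
\centering
\begin{tabular}{c|ccc}
\toprule
Overlap & No mixing & Known mixing & Unknown mixing\\
\midrule
$\gamma<1$ & $N^{-\gamma/(1+\gamma)}$ & $N^{-\gamma/(2+\gamma)}$ & $N^{-\gamma/(2+\gamma)}$\\
$\gamma=1$ & $(\log N/N)^{1/2}$ & $N^{-1/3}$ & $N^{-1/3}\log N$\\
$1<\gamma<2$ & $N^{-1/2}$ & $N^{-\gamma/(2+\gamma)}$ & $N^{-1/(2+\gamma)}$\\
$\gamma=2$ & $N^{-1/2}$ & $(\log N/N)^{1/2}$ & $N^{-1/4}$\\
$\gamma>2$ & $N^{-1/2}$ & $N^{-1/2}$ & $N^{-1/(2+\gamma)}$\\
\bottomrule
\end{tabular}
\caption{Minimax rates for the ATT. Overlap improves from top to bottom.}\label{tab}
\end{table}

The first column agrees with the familiar rates of inverse probability weighting (Ma and Wang, 2020). The last column improves until $\gamma=1$ and then deteriorates. The turning point is the threshold at which $E[1/q(X)]$ becomes finite, and the last two columns coincide exactly when $\gamma<1$.

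In that range, protection against mixing is also nearly free when there is little or no mixing. For $\gamma<1$ and any $\bar a=\bar b$,
\[
K\asymp\Lambda(\Delta_0)\asymp N^{-\gamma/(1+\gamma)}+(\bar a/N)^{\gamma/(2+\gamma)} .
\]
By Theorem~\ref{thm:adapt}(a), one estimator attains all of these rates up to iterated logarithms, including the rate for correctly labeled data.

A better fit of the observed outcome regression cannot improve the last column. The laws in Supplementary Material C.2 share the distribution of $X$ and that of $Y$ given $(X,Z^*)$, and for polynomial tails their separation \eqref{eq:sep} is of order $\Lambda(\Delta_0)$. The lower bound therefore holds even if these distributions are known. In this sense, there is no doubly robust rate under unknown mixing.

\subsection{Application to Gaussian Covariates}

Suppose that $X$ is Gaussian, of fixed dimension, and that $e(X)=g(X^\top\beta)$ for an unknown increasing link $g$ with $\sqrt g$ and $\sqrt{1-g}$ Lipschitz. The least squares slope of $Z^*$ on $X$ estimates a positive multiple of $\beta$ (Brillinger, 1983), whatever the values of $a$ and $b$. By Lemma~\ref{lem:rank}, a separate sample of size $N$ gives a score with ranking error $O_P(N^{-1/2})$, so no outside knowledge is needed.

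Gaussian covariates with a logistic link, as in the simulations of Jang et al.\ (2024), follow the profile $Q(u)=\operatorname{expit}\{\sigma\Phi^{-1}(u)\}$ for some $\sigma$ and $L$. For this profile and $\eta\asymp N^{-1/2}$, Theorem~\ref{thm:known} gives the rate $N^{-1/2}$. Theorem~\ref{thm:unknown} gives
\[
\cR(\cP)=\exp\{-(1+o(1))\,\sigma\sqrt{2\log N}\},
\]
which is slower than every power of $N$. Such a population has too much overlap to be unmixed accurately. Faster estimates of the proportions (Hausman et al., 1998) must draw on further assumptions, such as the exact form of the link.

\section{Discussion}

\subsection{Future Work}

Our results assume that the mixing proportions do not depend on the covariates. They also assume that the original overlap is weak. This cannot be checked from the mixed sample, which is always compatible with correct labels. It must come from subject knowledge, for instance the existence of patients for whom treatment is essentially mandatory. Proportions that vary with some of the covariates, as in the general mixed distribution of Jang et al.\ (2024), are the natural next case.

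Algorithm~\ref{alg} needs a bound on the ranking error, and we have not addressed adaptation to it. The constants were chosen to keep the proofs short, and we report no numerical study.

\subsection{Conclusion}

We have characterized the accuracy with which a mixed sample determines the ATT. The overlap that mixing creates carries no information, and the rate is governed by the overlap that it conceals. When the proportions are unknown, that concealed overlap can be too strong as well as too weak, and the best compromise gives a cube-root rate. Signed matching attains the optimal rate throughout. The extreme units that are usually trimmed are the ones that show how the sample was mixed.

\appendix
\section*{Supplementary Materials}

We use three elementary facts. Since $V\ge1$ is nonincreasing and $\eta\le1$, equation \eqref{eq:K} gives
\begin{equation}\label{eq:Kfacts}
K\ge\eta/2,\qquad \eta^2V(u)\le K\quad\text{for }2K\le u\le1 .
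\end{equation}
Since $Q$ is nondecreasing,
\begin{equation}\label{eq:Lfact}
\Lambda(t)\ge u\min\{1,t/Q(u)\}\quad\text{for }0<u\le1 .
\end{equation}
In particular, $\Lambda(t)\ge t\wedge1$, and $Q(u)\ge st$ whenever $s>1$ and $s\Lambda(t)\le u\le 1$. Finally, if $p^*$ attains the minimum defining $\Delta_0$, then $Q(p^*)\le\Delta_0$, and so $p^*\le\Lambda(\Delta_0)$.

\section{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
The variable $a+\kappa G_0(U)$ has the law of $q^*(X)$ and is comonotone with $g(S)$. For fixed marginals, the comonotone coupling minimizes the expectation of each of the two squares in $H^2$. Hence $EH^2(a+\kappa G_0(U),g(S))\le EH^2(q^*(X),g(S))$. Now apply the triangle inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
All indices run from $k$ to $n$. Put $\mu_i=\mu_0(X_i)$, $H_i=H(c_i,c_i^\circ)$, $s_i=c_i^\circ-\hat a$ and $r_i=\alpha_is_i$. The sequence $r_i\in(0,1]$ is nondecreasing, $v_i$ is nonincreasing, and $1/r_i\le Av_i$.

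Since $t/(t+\hat a)$ is nondecreasing in $t$ and $\ell_i\le s_i$, we have $\alpha_ic_i^\circ\le s_i/A$, that is, $\alpha_i^2c_i^\circ\le r_i/A$. Also $|c_i-c_i^\circ|\le2H_i\sqrt{c_i^\circ}+H_i^2$ and $ED_i^2\le c_i+\hat a^2\le3c_i^\circ+2H_i^2$. With $\alpha_i\le1/A$, this gives
\begin{equation}\label{eq:two}
\alpha_i|c_i-c_i^\circ|\le2H_i\sqrt{\frac{r_i}A}+\frac{H_i^2}A,\qquad
\alpha_i^2ED_i^2\le\frac{3r_i}A+\frac{2H_i^2}{A^2}.
\end{equation}

\emph{Step 1: the queue.} The first bound in \eqref{eq:two} is at most $r_i/4+5H_i^2/A$. Since $A\ge6$, the second is at most $r_i/2+H_i^2/A$. As $\alpha_iED_i=r_i+\alpha_i(c_i-c_i^\circ)$,
\[
E(1-\alpha_iD_i)^2\le\exp(-r_i+11H_i^2/A).
\]
Solving \eqref{eq:rec} gives $M_i=\sum_{j\ge i}\prod_{l=i+1}^j(1-\alpha_lD_l)$. By independence, Minkowski's inequality and the monotonicity of $r_l$,
\begin{equation}\label{eq:queue}
\|M_i\|_2\le e^6\sum_{j\ge0}e^{-jr_i/2}\le3e^6/r_i .
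\end{equation}

\emph{Step 2: summation by parts.} Define $g_{k-1}=0$ and $g_i=r_i\mu_i+(1-r_i)g_{i-1}$, so that $|g_i|\le1$. By \eqref{eq:rec},
\[
g_iM_i-g_{i-1}M_{i-1}=r_i(\mu_i-g_{i-1})M_i+g_{i-1}(w_i-1).
\]
Summing over $i$ and using $M_n=1$, we obtain
\begin{equation}\label{eq:sbp}
\sum_iw_iY_i=\sum_ig_i+\sum_i\alpha_iM_i\zeta_i,\qquad
\zeta_i=D_i(Y_i-g_{i-1})-s_i(\mu_i-g_{i-1}).
\end{equation}

\emph{Step 3: the first sum.} We have $\sum_ig_i=\sum_ir_i\bar M_i\mu_i$, where $\bar M_i=\sum_{j\ge i}\prod_{l=i+1}^j(1-r_l)$. Monotonicity gives $r_i\bar M_i\le1$. Moreover $1-r_i\bar M_i=\bar M_{i-1}-\bar M_i$, where $\bar M_{k-1}=1+(1-r_k)\bar M_k$. Hence
\[
\Big|\sum_i(g_i-\mu_i)\Big|\le\sum_i(1-r_i\bar M_i)=(1-r_k)\bar M_k\le1/r_k\le Av_k .
\]

\emph{Step 4: the second sum.} The variable $M_i$ depends only on the units $j>i$. The terms $\alpha_iM_i(\zeta_i-E\zeta_i)$ are therefore orthogonal. Since $\operatorname{Var}\zeta_i\le4ED_i^2$, the bounds \eqref{eq:two} and \eqref{eq:queue} show that their sum has second moment at most
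\[
C\sum_i\Big\{\frac1{Ar_i}+\frac{H_i^2}{(Ar_i)^2}\Big\}\le C\Big(\sum_iv_i+Av_k^2\Big).
\]
By \eqref{eq:unmix}, $E\zeta_i=(c_i-c_i^\circ)(\mu_i-g_{i-1})+(a-\hat a)(EY_i-\mu_i)$. The same two bounds give
\[
\Big\|\sum_i\alpha_iM_iE\zeta_i\Big\|_2\le C\sum_i\Big\{H_i\sqrt{v_i}+H_i^2v_i+\frac{|\hat a-a|}{s_i}\Big\}.
\]
The Cauchy--Schwarz inequality, $\sum_iH_i^2\le A$ and $s_i\ge\ell_i$ complete the proof.
\end{proof}

\section{Upper Bounds in Theorems \ref{thm:known}, \ref{thm:unknown} and \ref{thm:adapt}}

Let $t=0$ for Theorem~\ref{thm:known}, $t=\Delta_0\wedge\bar a$ for Theorem~\ref{thm:unknown}, and $t=\Delta_0$ for Theorem~\ref{thm:adapt}(a). In the last case $\eta$ takes its enlarged value. Put $R=K+\Lambda(t)$. Since $|\hat\tau-\tau|\le4$, we may assume that the bound to be proved is below any fixed positive constant.

\emph{Step 1: covariates.} Chernoff's bounds give $P(U_i<i/(C_0n))\le(e/C_0)^i$ and $P(U_i>C_0i/n)\le e^{-C_0i/8}$ for $C_0\ge2$. For a universal $C_0$, with probability at least $0.99$,
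\[
i/(C_0n)\le U_i\le C_0i/n\qquad\text{for all }i
\]
holds in both halves, together with its analogue at the upper end. By Markov's inequality, with probability at least $0.98$ we have $\sum_iH^2(c_i,c_i^\circ)\le100n\eps^2$ in both halves. We work on these events.

\emph{Step 2: the first half.} Let $\nu=1/(4LC_0^3)$. We show that, with conditional probability at least $0.99$ and for a large constant $C_1$,
\begin{equation}\label{eq:good}
|\hat a-a|\lesssim t,\qquad
\max\Big\{|\hat a-a|,\frac{Q(\nu i/n)}{16L}\Big\}\le\ell_i\le c_i^\circ-\hat a\quad\text{for }i\ge C_1nR .
\end{equation}
By \eqref{eq:Lfact}, all such $i$ satisfy
\begin{equation}\label{eq:big}
Q(\nu i/n)\ge\nu C_1t .
\end{equation}

For Theorem~\ref{thm:known} take $\hat a=a$. For Theorem~\ref{thm:unknown} with $\bar a\le\Delta_0$ take $\hat a=0$. In both cases take $\ell_i=Q(\nu i/n)/(16L)$. Then $c_i^\circ-\hat a\ge G_0(U_i)/2\ge\ell_i$, and \eqref{eq:good} follows from \eqref{eq:big}.

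In the remaining cases $t=\Delta_0$, and we use Algorithm~\ref{alg}. Let $m^*$ be the largest power of two not exceeding $np^*/(LC_0)$. It exists because $1/(Np^*)\le\Delta_0$ is small. For Theorem~\ref{thm:unknown} take $\lambda_m=\min(m/m^*,m^*/m)/3$. With either choice of levels, $\omega_m^2\lesssim\eta^2/p^*$ for all $m\ge m^*$. Therefore
\[
\sigma_m:=\omega_m\sqrt a+\omega_m^2\lesssim\Delta_0\qquad(m\ge m^*).
\]

Let $\bar c_m$ and $a+x_m$ be the averages of $c_i$ and $c_i^\circ$ over the first $m$ units of the first half. Chernoff's bound and the inequality $y\log(y/c)-y+c\ge(\sqrt y-\sqrt c)^2$ give
\[
P\big(|\sqrt{B_m}-\sqrt{\bar c_m}|>\sqrt{y/m}\big)\le2e^{-y}.
\]
The triangle inequality in $\mathbb R^m$ gives $|\sqrt{\bar c_m}-\sqrt{a+x_m}|\le10\eps\sqrt{n/m}$. So with probability at least $0.99$, we have $|\sqrt{B_m}-\sqrt{a+x_m}|\le\omega_m$ for all $m$ in the algorithm. Using $4\omega_m\sqrt{a+x_m}\le4\omega_m\sqrt a+x_m/2+8\omega_m^2$, we get
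\[
a+\tfrac12x_m-12\sigma_m\le B_m^-\le a+x_m\le B_m^+\le a+\tfrac32x_m+12\sigma_m .
\]
Step 1 and \eqref{eq:profile} give
\[
\frac1{4L}Q\Big(\frac m{2LC_0n}\Big)\le x_m\le L\,Q\Big(\frac{LC_0m}n\Big),
\]
where the lower bound uses only the upper half of the $m$ units. Taking $m=m^*$ shows that $0\le\hat a-a\lesssim\Delta_0$.

If $S'_m\le S_i$, then $B_m^-\le a+x_m\le c_i^\circ$. Hence $\ell_i\le(c_i^\circ-\hat a)_+$. For $i\ge C_1nR$, let $m$ be the largest power of two not exceeding $i/C_0^2$. Then $S'_m\le S_i$ by Step 1, and $m\ge m^*$ because $p^*\le R$. Consequently
\[
\ell_i\ge B_m^--\hat a\ge\frac{Q(\nu i/n)}{8L}-C\Delta_0,
\]
with $C$ free of $C_1$. By \eqref{eq:big}, this proves \eqref{eq:good} for large $C_1$.

The same choices at the upper end give $|\hat b-b|\lesssim0$, $\Delta_1\wedge\bar b$ or $\Delta_1$ in the three theorems, with conditional probability at least $0.99$.

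\emph{Step 3: the second half.} By \eqref{eq:good}, $v_i\le(2\ell_i+a)/\ell_i^2\lesssim V(\nu i/n)$ for $i\ge C_1nR$. Let $k\ge C_1nR$. For large $C_1$ we have $\nu(k-1)/n\ge2R$. Comparing sums with integrals, and using $A\lesssim n\eta^2$, \eqref{eq:K}, \eqref{eq:Kfacts} and \eqref{eq:Lfact},
\begin{equation}\label{eq:sums}
Av_k\lesssim nK,\qquad A\sum_{i\ge k}v_i\lesssim n^2K^2,\qquad t\sum_{i\ge k}\frac1{\ell_i}\lesssim n\Lambda(t).
\end{equation}
Lemma~\ref{lem:match} shows that $E_k=\sum_{i\ge k}\{w_iY_i-\mu_0(X_i)\}$ satisfies $\|E_k\|_2\lesssim nR$.

Let $2^{j_0}$ be the first power of two exceeding $C_2nR$, where $C_2\ge C_1$ is large. By Chebyshev's inequality and a geometric sum, with probability at least $0.99$ we have $|E_{2^j}|\le2^j$ for all $j\ge j_0$. For these $j$, the $j$th band sum in \eqref{eq:est} is at most $2^j+2^j+2^{j+1}$ in absolute value, so it is not capped. The bands with $j<j_0$ contribute at most $2^{j_0+2}$ in total. Therefore
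\[
\Big|n\hat\mu-\sum_{i=1}^n\mu_0(X_i)\Big|\le6\cdot2^{j_0}\lesssim nR .
\]

With probability at least $0.99$, the sample means of $\mu_0(X)$, $Y$ and $Z^*$ are within $C/\sqrt n\lesssim K$ of their expectations. Since $\pi\ge1/8$ and $t\le R$, equation \eqref{eq:att} gives $|\hat\tau-\tau|\lesssim R+|\hat b-b|$. The failure probabilities sum to less than $0.1$. This proves the upper bounds in Theorems~\ref{thm:known} and \ref{thm:unknown}, and Theorem~\ref{thm:adapt}(a).

\emph{Step 4: the first claim of Theorem~\ref{thm:adapt}(b).} Let $s=\sqrt{\log\log N}\ge1$. Replacing $\eta$ by $s\eta$ multiplies $K$ by at most $s$. If $s\Delta_z>1/4$ for some $z$, then $s\cR(\cP)\gtrsim1$ by the lower bound in Theorem~\ref{thm:unknown}, and the claim is trivial. Otherwise $s\eta/\sqrt p\le1$ at each minimizer in \eqref{eq:Delta}, so the replacement multiplies $\Delta_z$ by at most $3s$. Finally, $\Lambda(3st)\le3s\Lambda(t)$. \qed

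\section{Lower Bounds in Theorems \ref{thm:known} and \ref{thm:unknown}}

Let $S=U$ and the second coordinate $X_2$ be independent and uniform on $(0,1)$, and let the other coordinates be zero. Outcomes take the values $\pm1$, so they are specified by $\mu_0$ and $\mu_1$. Each base law $P_0$ below has $q=Q(U)$, $a=\bar a$ and $b=\bar b$, so that $1/4\le\pi\le3/4$. Primes refer to an alternative, integrals are over $U$, and $c$ is a small constant.

We use Le Cam's argument. Suppose that the law of the sample under $P_0$ is within total variation distance $1/4$ of a mixture of its laws under alternatives in the class, and that all these alternatives have the same effect $\tau'$. Then the minimax risk is at least $|\tau-\tau'|/2$. There are two cases.
\begin{enumerate}
\item[(I)] If $\eps^2\le1/N$, we use one alternative with zero ranking error. Since $\eta^2\le2/N$, it suffices that its $\chi^2$ divergence from $P_0$ be at most $Cc^2\eta^2$ per observation.
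\item[(II)] If $\eps^2>1/N$, we use random signs, as in Robins et al.\ (2009). Divide the range of $X_2$ into $J$ pairs of equal cells. Let $\xi(X_2)=\pm1$ take opposite values on the two cells of each pair, with independent fair choices across pairs. Suppose that the law of $(Z^*,Y)$ given $X$ is affine in $\xi(X_2)$ and equals that under $P_0$ at $\xi=0$. The mixture then agrees with $P_0$ unless two observations share a pair. The total variation distance is thus at most $N^2/J$, and we take $J=4N^2$. By Lemma~\ref{lem:rank} and $H^2(s,t)\le(s-t)^2/\{t(1-t)\}$, the ranking error is at most $\eps$ provided that
\begin{equation}\label{eq:cost}
E\big[(q^{*\prime}-q^*)^2/(q^*e^*)\big]\le Cc^2\eta^2 .
\end{equation}
\end{enumerate}

\subsection{The Term $K$}

Let $\varphi_0=\min(1,\eta^2V/K)$. By \eqref{eq:K}, $\int\varphi_0\le2K$, and so $\int\varphi_0^2/V\le(\eta^2/K)\int\varphi_0\le2\eta^2$. Also $\int\varphi_0\ge K$, because either $\varphi_0=1$ on $(0,K]$ or $\varphi_0=\eta^2V/K$ on $[K,1]$. Put $\varphi=\varphi_0\mathbf 1\{U\le1/2\}$. Since $\varphi_0$ is nonincreasing, $\int\varphi\ge K/2$. Let $P_0$ have $\mu_0=\mu_1=0$. The alternatives keep $a$, $b$ and $\mu_1$.

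In case (I), take $q'=q$ and $\mu_0'=c\varphi$. Then $|\tau'|\ge cK/4$. Since $q^*\ge(q+\bar a)/2$ and $e^*\ge b$, the $\chi^2$ divergence is
\[
\int c^2\varphi^2q^2\Big\{\frac{(1-b)^2}{q^*}+\frac{b^2}{e^*}\Big\}\le3c^2\int\frac{\varphi^2}V\le6c^2\eta^2 .
\]

In case (II), take $q'=q(1+c\xi\varphi)$ and $\mu_0'=\xi/\{2(1+c\xi\varphi)\}$. Both $q'$ and $q'\mu_0'$ are affine in $\xi$, as required. The ratios $q'/q$ and $e'/e$ lie in $[1/2,2]$, and $\pi'=\pi$. The left side of \eqref{eq:cost} is at most $8c^2\int\varphi^2/V\le16c^2\eta^2$. The mean of $Y$ is zero, so \eqref{eq:att} gives
\[
\pi\tau'=\int\frac{c\varphi}{2(1-c^2\varphi^2)}\ge cK/4 .
\]
Hence $\cR(\cP)\ge\cR(\cP_{\rm known})\gtrsim K$, which completes the proof of Theorem~\ref{thm:known}.

\subsection{The Term $\Lambda(\Delta_0\wedge\bar a)$}

Assume $\bar a>0$. Let $t=c(\Delta_0\wedge\bar a)$, $f=\kappa q$ and $\cB=\{f\ge t\}=\{U\ge p\}$. Then $0<p<1/2$ and $Q(p)\le2t\le\Delta_0/2$. By \eqref{eq:Delta}, either $\eta\sqrt{\bar a/p}$ or $\eta^2/p$ is at least $\Delta_0/4$. In both cases
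\begin{equation}\label{eq:tp}
t^2p/\bar a\le16c^2\eta^2 .
\end{equation}

Let $P_0$ have $\mu_1=q\mathbf 1_\cB$ and $\mu_0=-e\mathbf 1_\cB$. Put $\xi\equiv1$ in case (I). The alternative has $a'=\bar a-t$, $b'=\bar b$, $\kappa'=\kappa+t$ and
\begin{equation}\label{eq:alt}
q'=\frac{f+t-\xi(t-f)_+}{\kappa'},\quad
e'=\frac{\kappa e+\xi(t-f)_+}{\kappa'},\quad
\mu_1'=q\mathbf 1_\cB,\quad
\mu_0'=-\frac{ef}{f+t}\mathbf 1_\cB .
\end{equation}

\emph{Membership.} We have $q'\ge q/2$ everywhere and $q'=\min(2f,f+t)/\kappa'\le2q$ where $\xi=1$. So the quantile function of $q'$ lies between $Q(u)/2$ and $2Q_0(2u)$. Also $e'/e\in[1/2,2]$, which gives $\pi'\ge1/8$. In case (I), $q'$ is nondecreasing in $U$.

\emph{Closeness.} On $\cB$, both laws give $q^*=\bar a+f$, $E[Y\mid X]=0$ and $E[(1-Z^*)Y\mid X]=-ef$. These three numbers determine the law of $(Z^*,Y)$ given $X$. Off $\cB$, the outcome is an independent fair sign under both laws, and $q^{*\prime}=q^*-\xi(t-f)_+$. There $q^*e^*\ge\bar a/4$, so by \eqref{eq:tp} the left side of \eqref{eq:cost} is at most $64c^2\eta^2$. In case (I), this left side is the $\chi^2$ divergence.

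\emph{Separation.} Off $\cB$, both conditional effects vanish. On $\cB$, they equal $1$ and $1-et/(f+t)\ge0$. Moreover $e'/\pi'\le e/\pi$ on $\cB$, because $E[\xi(t-f)_+]\ge0$. Hence
\begin{equation}\label{eq:sep}
\tau-\tau'\ge\int_\cB\frac{e^2t}{f+t}\ge\frac18\int_p^{1/2}\frac t{Q(u)}\,du .
\end{equation}
The integrand of $\Lambda$ is nonincreasing, so $\Lambda(t)\le2p+16(\tau-\tau')$. On $(0,p]$ we have $\eta^2V\ge\eta^2\bar a/(4t^2)\ge p$ by \eqref{eq:tp}, and so \eqref{eq:K} gives $K\ge p/2$. Since $\Lambda(t)\ge c\Lambda(\Delta_0\wedge\bar a)$, we conclude that
\[
\Lambda(\Delta_0\wedge\bar a)\lesssim K+(\tau-\tau')\lesssim\cR(\cP).
\]

\subsection{The Term $\Delta_1\wedge\bar b$}

Assume $\bar b>0$, and exchange the two groups in C.2. Thus $t=c(\Delta_1\wedge\bar b)$, $f=\kappa e$, $\cB=\{f\ge t\}=\{U\le1-p\}$, $b'=\bar b-t$ and $e'=\{f+t-\xi(t-f)_+\}/\kappa'$. The base means are as before, while $\mu_0'=-e\mathbf 1_\cB$ and $\mu_1'=qf\mathbf 1_\cB/(f+t)$. Membership and closeness follow by symmetry.

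If $p\ge1/8$, then \eqref{eq:Delta} gives $\Delta_1\le2t+C\eta$. So $\Delta_1\lesssim\eta\lesssim K$, and C.1 suffices. If $p<1/8$, then $\pi'-\pi\ge t(1-\pi-p)/\kappa'\ge t/8$. By \eqref{eq:att}, $\pi\tau=\pi'\tau'=\int_\cB e\ge1/4$. Hence $\tau-\tau'\ge t/32$. This completes the proof of Theorem~\ref{thm:unknown}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
If $\Delta_0\ge\bar a$, use $\Lambda(\bar a)\ge\bar a$. Otherwise $\Lambda(\Delta_0)\ge\max(p^*,\Delta_0)$, and so $\Lambda(\Delta_0)^3\ge p^*\Delta_0^2\ge\bar a\eta^2$.
\end{proof}

\section{Lower Bound in Theorem \ref{thm:adapt}(b)}

Let $Q$ be the profile of Section 4.1 with $\gamma=2$. Its risk is of order $N^{-1/4}$. Let $P_0$ be as in C.2, but with $\cB=\{U\ge2N^{-0.6}\}$. Consider the $J\asymp\log N$ numbers $p_j=2^{-j}$ in $[N^{-0.9},N^{-0.6}]$, and put
\[
t_j=c\sqrt{\frac{\log J}{Np_j}},\qquad \phi_j(u)=\min\{1,(2-u/p_j)_+\}.
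\]
Define $P_j$ by \eqref{eq:alt}, with $t=t_j$ and with $t_j\phi_j(U)$ in place of $\xi(t-f)_+$. Its function $q'$ is nondecreasing in $U$.

Let $Q^{(j)}$ equal $\min\{Q+t_j(1-\phi_j),1/2\}$ on $[0,1/2]$ and $Q$ on $[1/2,1]$. For large $N$, the ratios $q'/Q^{(j)}$ and $e'/(1-Q^{(j)})$ lie in $[1/4,4]$, so $P_j$ follows $Q^{(j)}$. For this profile, taking $p=p_j$ in \eqref{eq:Delta} gives $\Delta_0\lesssim(Np_j)^{-1/2}$. Since $Q^{(j)}\ge Q$, we also have $\Lambda(t)\lesssim t$ and $K+\Delta_1\lesssim N^{-1/4}$. Its risk is therefore at most a constant times $(Np_j)^{-1/2}\asymp t_j/\sqrt{\log\log N}$. The first inequality in \eqref{eq:sep} still applies, and gives $\tau(P_0)-\tau(P_j)\gtrsim t_j\gtrsim N^{-0.2}$.

Suppose that an estimator had the stated property with a sufficiently small constant. For large $N$, the test that rejects when $|\hat\tau-\tau(P_0)|>N^{-0.22}$ would have level $0.1$ under $P_0$ and power $0.9$ under every $P_j$.

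However, $P_j$ differs from $P_0$ in the observed data only through $q^{*\prime}=q^*-t_j\phi_j$. The likelihood ratios $\mathcal L_j$ of the sample thus satisfy
\[
E_0[\mathcal L_j\mathcal L_k]\le\exp\{CNt_jt_k\min(p_j,p_k)\}=\exp\{Cc^2\,2^{-|j-k|/2}\log J\}.
\]
Choose $c$ with $Cc^2\le1/2$ and average over $(j,k)$. The pairs with $|j-k|\le J^{1/4}$ contribute $O(J^{-1/4})$, and the others at most $1+o(1)$. So the average of the $\mathcal L_j$ tends to $1$ in $L^2(P_0)$, and no such test exists. \qed

\section{Proof of Theorem \ref{thm:diff}}

For the lower bound, halve all conditional means in case (I) of Supplementary Material C.

For the upper bound, put $R=K+\Lambda(\Delta_0)+\Delta_1$. We may assume that $R$ is small, and we work on the order-statistic event of Step 1 in Supplementary Material B. Consider the first $m^*$ units of the first half, and let $\hat a(y)$ be the share labeled as controls among those with outcome $y$, truncated at $1/4$.

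Each outcome has conditional probability at least $1/4$, and $m^*\gtrsim\Delta_0^{-2}$ is large. So each group has at least $m^*/8$ members with high probability. Given covariates and outcomes, the labels are independent. Since $P(Z=0\mid X,Y)\le3q(X)\le3L\Delta_0$ for these units, each is labeled as a control with probability between $a(Y)$ and $a(Y)+3L\Delta_0$. Chebyshev's inequality gives $\max_y|\hat a(y)-a(y)|\lesssim\Delta_0$ with probability at least $0.99$. In the same way we obtain $\hat b(y)$ with error of order $\Delta_1$.

On the second half, run \eqref{eq:rec} with
\[
D_i=\frac{1-Z_i^*-\hat a(Y_i)}{1-\hat a(Y_i)-\hat b(Y_i)},\qquad
\alpha_i=\frac{\ell_i}8,\qquad \ell_i=\frac{Q(\nu i/n)}{16L}.
\]
Put $s_i=q(X_i)\ge\ell_i$ and $r_i=\alpha_is_i$, both nondecreasing. We have $|D_i|\le2$ and
\[
\big|E[D_i\mid X_i,Y_i,Z_i]-(1-Z_i)\big|\le C\Delta_0+C\Delta_1(1-Z_i).
\]
The right side has conditional mean $\beta_i=C\Delta_0+C\Delta_1s_i$ given $X_i$. By \eqref{eq:big} with $t=\Delta_0$, we have $\beta_i\le s_i/4$ for $i\ge C_1nR$. For these $i$,
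\[
E(1-\alpha_iD_i)^2\le1-\tfrac32r_i+4\alpha_i^2\le1-r_i,
\]
so \eqref{eq:queue} holds. Steps 2 and 3 in the proof of Lemma~\ref{lem:match} are algebraic, and again give \eqref{eq:sbp} and $|\sum_{i\ge k}(g_i-\mu_i)|\le1/r_k$. Now $|E\zeta_i|\le2\beta_i$ and $\operatorname{Var}\zeta_i\le16$. Hence, for $k\ge C_1nR$,
\[
\|E_k\|_2\lesssim\ell_k^{-2}+\Big(\sum_{i\ge k}\ell_i^{-2}\Big)^{1/2}+\sum_{i\ge k}\Big(\frac{\Delta_0}{\ell_i}+\Delta_1\Big)\lesssim nR .
\]
The last step is the calculation in \eqref{eq:sums}, with $V\ge1/(4Q^2)$. The rest of Step 3 in Supplementary Material B applies with $\hat\pi=1-\bar D$, whose error is of order $\Delta_0+\Delta_1+n^{-1/2}$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica}, 74, 235--267.
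\item Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Battistin, E. and Sianesi, B. (2011). Misclassified treatment status and treatment effects: An application to returns to education in the United Kingdom. \emph{Review of Economics and Statistics}, 93, 495--509.
\item Blanchard, G., Lee, G. and Scott, C. (2010). Semi-supervised novelty detection. \emph{Journal of Machine Learning Research}, 11, 2973--3009.
\item Braun, D., Gorfine, M., Parmigiani, G., Arvold, N. D., Dominici, F. and Zigler, C. (2017). Propensity scores with misclassified treatment assignment: A likelihood-based adjustment. \emph{Biostatistics}, 18, 695--710.
\item Brillinger, D. R. (1983). A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}. Wadsworth.
\item \emph{Causal inference with positive-unlabeled treatments} (2026). arXiv:2612.06966.
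\item Chen, X., Hu, Y. and Lewbel, A. (2008). Nonparametric identification of regression models containing a misclassified dichotomous regressor without instruments. \emph{Economics Letters}, 100, 381--384.
\item Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. \emph{Biometrika}, 96, 187--199.
\item Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.
\item Garg, S., Wu, Y., Smola, A., Balakrishnan, S. and Lipton, Z. C. (2021). Mixture proportion estimation and PU learning: A modern approach. \emph{NeurIPS}.
\item Hausman, J. A., Abrevaya, J. and Scott-Morton, F. M. (1998). Misclassification of the dependent variable in a discrete-response setting. \emph{Journal of Econometrics}, 87, 239--269.
\item Imai, K. and Yamamoto, T. (2010). Causal inference with differential measurement error: Nonparametric identification and sensitivity analysis. \emph{American Journal of Political Science}, 54, 543--560.
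\item Jang, J., Kim, S. and Lee, K. (2024). Mixing samples to address weak overlap in causal inference. arXiv:2411.10801.
\item Jochmans, K., Henry, M. and Salani\'e, B. (2017). Inference on two-component mixtures under tail restrictions. \emph{Econometric Theory}, 33, 610--635.
\item Kato, M., Kozai, F. and Inokuchi, R. (2025). PUATE: Efficient average treatment effect estimation from treated (positive) and unlabeled units. arXiv:2501.19345.
\item Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica}, 78, 2021--2042.
\item Lewbel, A. (2007). Estimation of average treatment effects with misclassification. \emph{Econometrica}, 75, 537--551.
\item Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. \emph{Journal of the American Statistical Association}, 113, 390--400.
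\item Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. \emph{Journal of the American Statistical Association}, 115, 1851--1860.
\item Mahajan, A. (2006). Identification and estimation of regression models with misclassification. \emph{Econometrica}, 74, 631--665.
\item Menon, A., van Rooyen, B., Ong, C. S. and Williamson, R. C. (2015). Learning from corrupted binary labels via class-probability estimation. \emph{ICML}.
\item Natarajan, N., Dhillon, I. S., Ravikumar, P. and Tewari, A. (2013). Learning with noisy labels. \emph{NeurIPS}.
\item Reeve, H. W. J. and Kab\'an, A. (2019). Classification with unknown class-conditional label noise on non-compact feature spaces. \emph{COLT}.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16, 285--319.
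\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3, 1305--1321.
\item Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. \emph{Biometrika}, 70, 41--55.
\item Scott, C., Blanchard, G. and Handy, G. (2013). Classification with asymmetric label noise: Consistency and maximal denoising. \emph{COLT}.
\end{list}}

\end{document}
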